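# Simultaneous projection processes with diminishing disturbances: a sharp step-size threshold for convergence without the Sard condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Fejer processes driven by noisy gradient steps of size $k^{-\gamma}$, for a nonconvex objective of Hölder class $C^r$, $r\ge2$, on $\mathbb R^n$. The noise is a bounded martingale difference. The Fejer operator may be the identity or a simultaneous projection onto convex semialgebraic sets with a common point. If $r/(3r-2)<\gamma<1$, then almost surely a bounded trajectory has convergent objective values and only stationary limit points. Square summability of the steps, the Sard condition and constraint qualifications are not required. For $2\le r<n-1$ the conclusion can fail for every $\gamma<r/(3r-2)$, even without constraints. The proof rests on a perturbation estimate for implicit gradient processes that is uniform over a semialgebraic family of functions.

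**Keywords:** Fejer processes, stochastic gradient method, decomposition, step-size, Sard condition, semialgebraic geometry

## Introduction

Nurminski [1] proposed to solve constrained convex problems by shifting the argument of a Fejer operator $F$. The operator takes care of feasibility, and the shifts direct the process toward the optimum. With noisy gradients such a process has the form

$$x^{k+1}=F\big(x^k-\lambda_k(\nabla f(x^k)+\xi^k)\big),\qquad k=1,2,\dots \tag{1}$$

The analysis in [1] is based on five conditions, **B1**–**B5**, which are designed for non-monotone algorithms in general. Condition **B4** stands apart from the others: the values of the Lyapunov function on the target set must contain no interval. In convex problems this is automatic. For a nonconvex objective the natural Lyapunov function is $f$, and **B4** becomes the conclusion of Sard's theorem. The same hypothesis is used in the dynamical theory of stochastic approximation [2, 3]. It can fail if $f$ has fewer than $n$ derivatives [4].

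For $F=I$, bounded noise and $\lambda_k\sim k^{-\gamma}$, there are two standard ways around this difficulty.

- If $\gamma>1/2$, the steps are square summable. Then a Lipschitz gradient suffices and **B4** is not needed [5].
- If $f$ is of class $C^n$ (or $C^{n-1,1}$, see [6]), then **B4** holds and every $\gamma\in(0,1]$ is admissible [2, 7].

The second alternative asks for as many derivatives as there are variables. To our knowledge, no theorem has covered general functions of lower smoothness when $\gamma\le1/2$.

This paper shows that the boundary is

$$\gamma_*(r)=\frac{r}{3r-2},\qquad\text{so that}\qquad \gamma_*(2)=\tfrac12,\quad \gamma_*(3)=\tfrac37,\quad \gamma_*(\infty)=\tfrac13 .$$

Let $f\in C^r$, $r\ge2$, let the noise be a bounded martingale difference, and let $\gamma_*(r)<\gamma<1$. Then almost surely the limit points of a bounded trajectory are stationary (Theorem 2). This holds in every dimension, and also for simultaneous projections onto convex semialgebraic constraints (Section 3). If $2\le r<n-1$ and $\gamma<\gamma_*(r)$, it can fail (Theorem 3). Thus every $\gamma\in(1/3,1)$ needs only a number of derivatives that is independent of $n$. For $\gamma\le1/3$ the number must grow with $n$.

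The main tool is Theorem 1. It bounds the increase of a polynomial along a disturbed gradient process, with a constant that does not depend on the coefficients of the polynomial.

Several ideas come from earlier work.

- Replacing $f$ by Taylor polynomials is Yomdin's approach to Sard's theorem [8]. Tadić and Doucet [9] applied his theorem to biased gradient methods.
- Dividing a trajectory into blocks that either stay in a small ball or decrease $f$ follows Fang, Lin and Zhang [10]. They use quadratic models to find one nearly stationary point in a finite horizon, and their scaling is that of our case $r=3$.
- Uniform bounds for undisturbed gradient trajectories of polynomials are given in [11]. Our Lemma 1 is a weak analogue of Lipschitz triviality [12].
- Ríos-Zertuche [13] gave nonconvergent subgradient sequences for nonsmooth functions. Our smooth example combines a Whitney arc [4] with transport by state-dependent noise [14].

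## 1 Notations and preliminaries

Let $E=\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For real $r\ge2$ put $d=\lceil r\rceil-1$. We write $f\in C^r$ if the derivatives of $f$ of order $d$ exist and are locally Hölder with exponent $r-d$. For integer $r$ this class contains the $r$ times continuously differentiable functions. The letters $C$ and $c$ denote positive constants that may change from line to line.

A family $\{\Phi_\theta\}$ of functions $E\to\mathbb R\cup\{+\infty\}$ is *semialgebraic* if the set of triples $(\theta,x,\Phi_\theta(x))$ with $\Phi_\theta(x)<\infty$ is semialgebraic. Polynomials of bounded degree form such a family.

We write $v\in\partial\Phi(y)$ if $\Phi(y)<\infty$ and
$$\Phi(y')\ge\Phi(y)+\langle v,y'-y\rangle+o(\|y'-y\|).$$
If a curve $y(s)$ and the function $\Phi(y(s))$ are differentiable at $s$, then increments of both signs give

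$$\frac{d}{ds}\Phi(y(s))=\langle v,y'(s)\rangle\quad\text{for all }v\in\partial\Phi(y(s)). \tag{2}$$

We use the following published results.

**S1** (see [15]). Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map has a semialgebraic selection on its domain. In a semialgebraic family of functions of one variable, each function is $C^1$ and monotone on the intervals of a partition of uniformly bounded size. A semialgebraic subset of $E\times\mathbb R$ is a finite union of $C^1$ *cells*. Each cell is the graph of a $C^1$ function over a cell of $E$, or an open band over a cell of $E$. A cell of dimension $p$ is the image of $(0,1)^p$ under a semialgebraic $C^1$ diffeomorphism.

**S2** (see [16]). In a semialgebraic family of compact subsets of a cube, all of dimension less than $p$, every Hausdorff limit is semialgebraic and has dimension less than $p$.

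**S3** (Fefferman and Shvartsman [17]). There is $\Gamma=\Gamma(n)$ with the following property. Assign a nonempty compact convex subset of $E$ to each point of a metric space. If the restriction to any at most $2^n$ points has a 1-Lipschitz selection, then the whole map has a $\Gamma$-Lipschitz selection.

We apply **S3** to finite pseudometric spaces. This is legitimate: add a small constant to the distances between distinct points and let it tend to zero.

Finally, fix a free ultrafilter on $\mathbb N$. "For most $j$" means for all $j$ in some member of it, and limits in $j$ are taken along it. Every sequence in a compact metric space has such a limit.

## 2 General convergence theory

We first treat deterministic disturbances and a semialgebraic function. We then pass to the process (1).

### 2.1 Arbitrary disturbances

**Theorem 1.** *Let $\mathcal F$ be a semialgebraic family and $\beta\in(1/2,1)$. There is a constant $C=C(\mathcal F,\beta)$ with the following property. Let $\Phi\in\mathcal F$, $\lambda>0$, $\eta\ge0$, and let $x^0,\dots,x^N\in\operatorname{dom}\Phi$ satisfy, for $0\le k<l\le N$,*

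$$x^{k+1}=x^k-\lambda v^{k+1}+z^k,\qquad v^{k+1}\in\partial\Phi(x^{k+1}), \tag{3}$$

$$\Phi(x^{k+1})-\Phi(x^k)\le\langle v^{k+1},x^{k+1}-x^k\rangle+\frac{\|x^{k+1}-x^k\|^2}{8\lambda}, \tag{4}$$

$$\|z^k+\dots+z^{l-1}\|\le\eta\,\big((l-k)\lambda\big)^\beta . \tag{5}$$

*Then, with $T=N\lambda$,*

$$\Phi(x^N)-\Phi(x^0)+\frac{\|x^N-x^0\|^2}{2T}\le C\eta^2T^{2\beta-1}. \tag{6}$$

Condition (4) allows negative curvature of order $1/\lambda$. Together with (3) and (5) it gives the one-step estimate

$$\Phi(x^{k+1})-\Phi(x^k)\le-\frac{3}{4\lambda}\|x^{k+1}-x^k\|^2+2\eta^2\lambda^{2\beta-1}. \tag{7}$$

Summing (7) produces an error proportional to $N$. The theorem replaces $N$ by $N^{2\beta-1}$, and the exponent may be arbitrarily small.

The proof needs test vectors whose products with the subgradients are nearly constant, however large those subgradients are.

**Lemma 1.** *Let $\Phi_j\in\mathcal F$, $j=1,2,\dots$, and let $\kappa\in(0,1)$ be rational. Let $Y\subset E\times\mathbb R$ be a cell of dimension $p\ge1$ with chart $\chi:(0,1)^p\to Y$. There is a countable union $Y'$ of semialgebraic sets of dimension less than $p$ with the following property.*

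*Let $q=\chi(s)\in Y\setminus Y'$, let $(e',e'')\in E\times\mathbb R$ be one of the partial derivatives of $\chi$ at $s$, and let $\varepsilon>0$. Then there is $\delta>0$ such that, for most $j$, any finite collection of pairs $(y_i,v_i)$ with*

$$v_i\in\partial\Phi_j(y_i),\qquad \|(y_i,\Phi_j(y_i))-q\|\le\delta \tag{8}$$

*admits vectors $X_i\in E$ with*

$$\|X_i-e'\|\le\varepsilon,\qquad|\langle X_i,v_i\rangle-e''|\le\varepsilon,\qquad\|X_i-X_l\|\le\Gamma\|y_i-y_l\|^\kappa. \tag{9}$$

**Proof.** It suffices to treat the derivative with respect to $s_1$ and one rational $\varepsilon$. Call $s$ *bad* for $(\Phi,\delta)$ if some $2^n$ pairs satisfy (8) for $\Phi$ and $q=\chi(s)$, but admit no vectors satisfying (9) with $\Gamma$ replaced by 1. The first two conditions in (9) define a compact convex set for each $X_i$. By **S3**, if $s$ is not bad, then (9) can be satisfied for every finite collection. The bad sets $B(\Phi,\delta)$ form a semialgebraic family.

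Suppose that $B(\Phi,\delta)$ contains a segment parallel to the $s_1$-axis. By **S1**, choose offending pairs $(y_i(s),v_i(s))$ semialgebraically in all the parameters. Put
$$b_i(s)=(y_i(s),\Phi(y_i(s)))-\chi(s).$$
Divide the segment into intervals on which all coordinates of the $b_i$ and of the differences $y_i-y_l$ are $C^1$ and monotone. The number of intervals is bounded independently of $\Phi$, $\delta$ and the segment.

At an interior point of an interval, try the velocities $X_i=\partial y_i/\partial s_1$. By (2),
$$(X_i,\langle X_i,v_i\rangle)-(e',e'')=\partial b_i/\partial s_1 .$$
Since the point is bad, one of two things happens there:

- $\|\partial b_i/\partial s_1\|>\varepsilon$ for some $i$;
- $|\partial w/\partial s_1|>|w|^\kappa/\sqrt n$ for some coordinate $w$ of some $y_i-y_l$.

We have $\|b_i\|\le\delta$, so by monotonicity the first alternative holds on a set of length at most $C\delta/\varepsilon$. We also have $|w|\le2\delta$, so the second holds on a set of length at most $C\int_{-2\delta}^{2\delta}|w|^{-\kappa}dw$. Hence the length of the segment is less than
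$$\rho(\delta)=C(\delta/\varepsilon+\delta^{1-\kappa}).$$

Every bad point is therefore within $\rho(\delta)$ of the boundary of $B(\Phi,\delta)$ in $\mathbb R^p$. These boundaries, with the origin added to make them nonempty, form a semialgebraic family of compact sets of dimension less than $p$. Let $S(\delta)$ be the Hausdorff limit in $j$ of those belonging to $(\Phi_j,\delta)$. Let $S$ be a Hausdorff limit of $S(\delta)$ along a sequence $\delta\to0$. By **S2**, $S$ is semialgebraic and has dimension less than $p$.

If $s\notin S$, then $\operatorname{dist}(s,S(\delta))>2\rho(\delta)$ for some $\delta$. So $s$ is not bad for $(\Phi_j,\delta)$ for most $j$. Take for $Y'$ the union of the sets $\chi(S\cap(0,1)^p)$ over all coordinates and all rational $\varepsilon$. ■

**Proof of Theorem 1.** Enlarge $\mathcal F$ so that it is closed under translations and dilations of the argument, addition of constants, and multiplication by positive constants. Suppose that for each $j$ there is an instance violating (6) with $C=j$. We suppress the index $j$ and write $\varphi_k=\Phi(x^k)$.

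*Step 1. Normalization.* A *window* $[k,l]$ has duration $\tau=(l-k)\lambda$. Let $\Lambda$ be the largest value, over all windows, of
$$\tau^{1-2\beta}\Big(\varphi_l-\varphi_k+\frac{\|x^l-x^k\|^2}{2\tau}\Big).$$
Then $\Lambda>j\eta^2$. Discard everything outside a maximizing window, and call that window $[0,N]$.

For $s>0$, the substitution
$$x=x^0+s\tilde x,\qquad \lambda=T\tilde\lambda,\qquad \Phi=\varphi_0+s^2\tilde\Phi/T$$
preserves (3)–(5) and multiplies both $\Lambda$ and $\eta^2$ by $T^{2\beta}/s^2$. We may thus assume that $T=1$, $x^0=0$, $\varphi_0=0$ and

$$\varphi_N+\tfrac12\|x^N\|^2=\Lambda>0,\qquad\max\{\Lambda,\|x^N\|^2\}=1,\qquad\eta^2<1/j .$$

On every window we then have

$$\varphi_l-\varphi_k+\frac{\|x^l-x^k\|^2}{2\tau}\le\tau^{2\beta-1}. \tag{11}$$

Applying (11) to $[0,k]$ and $[k,N]$ gives $-3/2\le\varphi_k\le1$ and $\|x^k\|^2\le5$.

*Step 2. Crossing times.* Put $u=\frac32x^N$ and
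$$\Psi_k=\varphi_k+\langle u,x^k\rangle-\big(\tfrac13\|u\|^2+\tfrac18\big)k\lambda .$$
Then $\Psi_0=0$ and $\Psi_N=\Lambda+\frac14\|x^N\|^2-\frac18\ge\frac18$. By (7), $\Psi_{k+1}-\Psi_k\le2\eta^2$.

For $a\in(0,1/8)$, let $k(a)$ be the first index with $\Psi_k\ge a$. Denote by $t(a)$ and $q(a)=(x(a),\varphi(a))$ the limits in $j$ of $k(a)\lambda$ and $(x^{k(a)},\varphi_{k(a)})$. Let $\bar u$ be the limit of $u$. Since $\eta\to0$,

$$\varphi(a)+\langle\bar u,x(a)\rangle-\big(\tfrac13\|\bar u\|^2+\tfrac18\big)t(a)=a. \tag{12}$$

*Step 3. Estimates between two crossings.* Let $a<a'$ and $I=[k,l]=[k(a),k(a')]$. For large $j$ we have $k<l$ and $\Psi_l>\Psi_k$. Hence $\varphi_k-\varphi_l\le\frac32\|x^l-x^k\|$, and (11) gives

$$\|x^l-x^k\|\le5\tau^\beta,\qquad\varphi_k-\varphi_l\le8\tau^{2\beta-1}. \tag{13}$$

By (11) and (13), $\Psi_l-\Psi_k\le C\tau^{2\beta-1}$. So $t(a)$ is strictly increasing in $a$. Applying (11) on both sides of an index $i\in I$ also gives

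$$\|(x^i,\varphi_i)-(x^k,\varphi_k)\|\le C\tau^{2\beta-1}. \tag{14}$$

For a subwindow $J=[b,b']$ write
$$\Delta_J=x^{b'}-x^b,\qquad D_J=\lambda\sum_{b<i\le b'}v^i=\sum_{b\le i<b'}z^i-\Delta_J .$$
Partition $I$ into at most $M$ subwindows, each of duration at most $3\tau/M$. Summing (11) over them and using (13) and (5), we get

$$\sum_J\big(\|\Delta_J\|^2+\|D_J\|^2\big)\le C\tau^{2\beta}M^{1-2\beta}. \tag{15}$$

*Step 4. Testing the subgradients.* Fix a rational $\kappa\in(0,1)$ with $\beta(1+\kappa)>1$. Suppose that vectors $X_i$, $k<i\le l$, satisfy $\|X_i-X_{i'}\|\le\Gamma\|x^i-x^{i'}\|^\kappa$. We claim that

$$\Big|\lambda\sum_{k<i\le l}\langle X_i,v^i\rangle-\langle X_l,D_I\rangle\Big|\le C\tau^{\beta(1+\kappa)}. \tag{16}$$

This is Young's argument [18]. Attach the number $\langle X_{b'},D_J\rangle$ to a window $J=[b,b']$, and bisect windows repeatedly until they are single steps. Splitting $J$ at an index $m$ changes the total by $\langle X_m-X_{b'},D_{[b,m]}\rangle$.

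The bisection of generation $\nu$ produces a partition to which (15) applies with $M=2^\nu$. By Hölder's inequality, the change in that generation is at most
$$CM^{(1-\kappa)/2}\big(\tau^{2\beta}M^{1-2\beta}\big)^{(1+\kappa)/2}=C\tau^{\beta(1+\kappa)}M^{1-\beta(1+\kappa)} .$$
These bounds are summable in $\nu$, which proves (16).

*Step 5. Contradiction.* Among the semialgebraic sets that contain $q(a)$ for uncountably many $a$, take one of the least dimension $p$. By **S1** it may be taken to be a cell $Y$. Let $Y'$ be given by Lemma 1, with $Y'=\emptyset$ if $p=0$. By minimality of $p$, uncountably many $a$ satisfy $q(a)\in Y\setminus Y'$.

An uncountable subset of a Euclidean space has a non-isolated point. So among these values there are $a_0$ and $a_i\ne a_0$ with
$$(t(a_i),q(a_i))\to(t(a_0),q(a_0)).$$
Let $\tau>0$, $\Delta x$ and $\Delta\varphi$ now denote the increments of $t(a)$, $x(a)$ and $\varphi(a)$ from the smaller of $a_0,a_i$ to the larger.

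Take $(e',e'')$ and $\varepsilon$ as in Lemma 1 at the point $q(a_0)$, together with the resulting $\delta$. By (14), for large $i$ and most $j$, the whole window between the two crossings satisfies (8). Apply (16) to the vectors in (9). Since $\eta\to0$, the limit of $D_I$ in $j$ is $-\Delta x$. We obtain
$$|\langle e',\Delta x\rangle+e''\tau|\le\varepsilon(\tau+\|\Delta x\|)+C\tau^{\beta(1+\kappa)}.$$
Since $\varepsilon$ is arbitrary, as $i\to\infty$,

$$\langle e',\Delta x\rangle+e''\tau=o(\tau+\|\Delta x\|) \tag{17}$$

for every vector $(e',e'')$ tangent to $Y$ at $q(a_0)$.

The cell $Y$ lies over a cell of $E$. Let $T_0$ be the tangent space of the latter at $x(a_0)$. The distance from $\Delta x$ to $T_0$ is $o(\|\Delta x\|)$. There are two cases.

If $Y$ is a band, its tangent space is $T_0\times\mathbb R$. The vectors $(e',0)$ in (17) give $\Delta x=o(\tau)$. The vector $(0,1)$ then gives $\tau=o(\tau)$, which is impossible.

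If $Y$ is a graph, its tangent vectors are $(e',\langle g,e'\rangle)$, $e'\in T_0$, for some $g\in T_0$. Then (17) gives $\Delta x=-g\tau+o(\tau)$, and consequently $\Delta\varphi=-\|g\|^2\tau+o(\tau)$. By (12),
$$0<|a_i-a_0|=\big(-\|g\|^2-\langle\bar u,g\rangle-\tfrac13\|\bar u\|^2-\tfrac18+o(1)\big)\tau\le\big(-\tfrac18+o(1)\big)\tau,$$
which is again impossible. ■

### 2.2 Directed Fejer processes

Let $h:E\to[0,+\infty]$ be closed, convex and semialgebraic, with $V=\{x:h(x)=0\}\ne\emptyset$. Its proximal operator

$$F(y)=\arg\min_x\Big\{h(x)+\tfrac12\|x-y\|^2\Big\} \tag{18}$$

is a Fejer operator: $\|F(y)-v\|\le\|y-v\|$ for all $v\in V$. The target set is
$$X_\star=\{x\in V:\ \langle\nabla f(x),v-x\rangle\ge0\ \text{ for all }v\in V\}.$$

We assume throughout that $x^1$ is fixed and that the $\xi^k$ are *bounded martingale differences*. That is, $\|\xi^k\|$ is bounded by a constant, and $\xi^k$ has zero conditional mean given the past.

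**Theorem 2.** *Let $F$ be given by (18), let $f\in C^r$ with $r\ge2$, and let $\lambda_k=\lambda_1k^{-\gamma}$ with $\lambda_1>0$ and*
$$\frac r{3r-2}<\gamma<1 .$$
*Then almost surely, if the sequence (1) is bounded, $f(x^k)$ converges and all limit points of $\{x^k\}$ belong to $X_\star$.*

**Proof.** Apply Azuma's inequality to the coordinates of $\xi^i$, and to $\langle\xi^i,x^i\rangle\mathbf 1\{\|x^i\|\le K\}$ for each integer $K$. By the Borel–Cantelli lemma, almost every bounded trajectory satisfies, for large $k$ and $k<l\le2k$,

$$\Big\|\sum_{i=k}^{l-1}\lambda_i\xi^i\Big\|+\Big|\sum_{i=k}^{l-1}\lambda_i\langle\xi^i,x^i\rangle\Big|\le\lambda_k\sqrt{l-k}\,\log k. \tag{19}$$

Fix such a trajectory. Constants may now depend on it. By (18),
$$x^{k+1}=x^k-\lambda_k(\nabla f(x^k)+\xi^k)-\pi^{k+1},\qquad\pi^{k+1}\in\partial h(x^{k+1}).$$

*Step 1. Feasibility.* Put $h_k=h(x^k)$, which is finite for $k\ge2$. Comparing $x^{k+1}$ with $x^k$ in (18) gives

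$$h_{k+1}+\tfrac12\|\pi^{k+1}\|^2\le h_k+C\lambda_k^2. \tag{20}$$

On a fixed ball, the supremum of $\operatorname{dist}(x,V)$ over $\{h\le t\}$ is a bounded semialgebraic function of $t$. It tends to zero with $t$ because $h$ is closed. Hence $\operatorname{dist}(x^k,V)\le Ch_k^\nu$ for some $\nu\in(0,1/2)$. By convexity, $h_{k+1}\le\|\pi^{k+1}\|\operatorname{dist}(x^{k+1},V)$. Therefore
$$h_{k+1}+c\,h_{k+1}^{2-2\nu}\le h_k+Ck^{-2\gamma}.$$

Put $\sigma=\gamma/(1-\nu)>\gamma$. If $h_k\le Kk^{-\sigma}$ but $h_{k+1}>K(k+1)^{-\sigma}$, then
$$cK^{2-2\nu}(k+1)^{-2\gamma}\le\sigma Kk^{-\sigma-1}+Ck^{-2\gamma}.$$
For large $K$ this is false for every $k$, since $2-2\nu>1$ and $\sigma+1>2\gamma$. Induction and (20) now give

$$h_k\le Ck^{-\sigma},\qquad\|x^{k+1}-x^k\|\le Ck^{-\gamma/2}. \tag{21}$$

In particular, all limit points lie in $V$.

*Step 2. One block.* The assumption on $\gamma$ allows us to choose $\alpha$ with

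$$\frac{1-\gamma}{2r-2}<\alpha<\min\Big\{\frac\gamma r,\ \frac{1-\gamma}{2r-3}\Big\}. \tag{22}$$

Then choose $\beta\in(1/2,1)$ with $2\beta-1<\gamma-\alpha r$. A constant $\theta\in(0,1]$ will be fixed below. For a large index $k$ put
$$\lambda=\lambda_k,\qquad R=k^{-\alpha},\qquad T=\theta R^{2-r},\qquad N=\lfloor T/\lambda\rfloor .$$
By (22), $N/k\le CR^{r-1}$.

The *block* starting at $k$ ends at the first $l>k$ for which $\|x^l-x^k\|>R$ or $l=k+N$. Its duration is $\tau=(l-k)\lambda\le T$. By (21) and $\alpha<\gamma/2$, the whole block lies within $2R$ of $x^k$.

Let $P$ be the Taylor polynomial of $f$ of degree $d$ at $x^k$. On that ball the Hessian of $P$ is uniformly bounded, and
$$|f-P|\le CR^r,\qquad\|\nabla f-\nabla P\|\le CR^{r-1}.$$
The functions $\Phi=P+h/\lambda$ all belong to one semialgebraic family. The block satisfies (3) with $v^{i+1}=\nabla P(x^{i+1})+\pi^{i+1}/\lambda$ and
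$$z^i=-\lambda_i\xi^i+\lambda\big(\nabla f(x^{i+1})-\nabla f(x^i)\big)+(\lambda-\lambda_i)\nabla f(x^i)+\lambda(\nabla P-\nabla f)(x^{i+1}).$$
It satisfies (4) for large $k$, because $h$ is convex and $\lambda\to0$.

Sum $z^i$ over $m$ consecutive steps. The first term is controlled by (19), and the second telescopes. In the third, $0\le\lambda-\lambda_i\le\lambda N/k$. The norm of the sum is thus at most
$$C\lambda\sqrt m\log k+CR^{r-1}m\lambda .$$
So (5) holds with $\eta=C\lambda^{1-\beta}\log k+CR^{r-1}T^{1-\beta}$. Since $T/\lambda\le k$, the choice of $\beta$ gives
$$\eta^2T^{2\beta-1}\le C\lambda k^{2\beta-1}\log^2k+CR^{2r-2}T\le CR^r .$$
Theorem 1 now yields

$$f(x^l)+\frac{h_l}{\lambda_k}-f(x^k)-\frac{h_k}{\lambda_k}+\frac{\|x^l-x^k\|^2}{2\tau}\le C_1R^r, \tag{23}$$

where $C_1$ does not depend on $\theta$. Fix $\theta=\min\{1,1/(4C_1)\}$.

*Step 3. Summation over blocks.* If $l<k+N$, the block has left the ball of radius $R$, and
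$$\frac{\|x^l-x^k\|^2}{4\tau}\ge\frac{R^2}{4T}\ge C_1R^r .$$
If $l=k+N$, then
$$R^r\le CN\lambda R^{2r-2}\le C\sum_{i=k}^{l-1}i^{-\gamma-\alpha(2r-2)}.$$
In both cases, (21) gives $h_l(1/\lambda_l-1/\lambda_k)\le C\sum_{i=k}^{l-1}i^{-1-(\sigma-\gamma)}$. For $W_k=f(x^k)+h_k/\lambda_k$, estimate (23) therefore becomes

$$W_l-W_k+\frac{\|x^l-x^k\|^2}{4\tau}\le C\sum_{i=k}^{l-1}\Big(i^{-\gamma-\alpha(2r-2)}+i^{-1-(\sigma-\gamma)}\Big). \tag{24}$$

Partition the tail of the trajectory into consecutive blocks. The right-hand sides of (24) are summable by (22), and $W_k$ is bounded below. Hence $W_k$ converges along the block endpoints, and

$$\sum_{\text{blocks}}\frac{\|x^l-x^k\|^2}{\tau}<\infty. \tag{25}$$

The diameters of the blocks tend to zero, and $h_k/\lambda_k\to0$. Thus the entire sequence $f(x^k)$ converges.

*Step 4. Stationarity.* For a large $k$, let $l$ now be the first index with $\sum_{i=k}^{l-1}\lambda_i\ge1$. Then $l-k\le C/\lambda_k=o(k)$.

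The blocks contained in $[k,l]$ have bounded total duration. By (25) and the Cauchy–Schwarz inequality, the sum of their displacements tends to zero. At most two other blocks overlap $[k,l]$. Consequently,
$$\max_{k\le i\le l}\|x^i-x^k\|\to0 .$$

For $v\in V$, the Fejer property gives
$$\|x^l-v\|^2-\|x^k-v\|^2\le2\sum_{i=k}^{l-1}\lambda_i\langle\nabla f(x^i)+\xi^i,v-x^i\rangle+C\lambda_k .$$
The noise terms tend to zero by (19). Along a subsequence with $x^k\to\bar x$, we obtain $0\le\langle\nabla f(\bar x),v-\bar x\rangle$. Hence $\bar x\in X_\star$. ■

## 3 Gradient projection decomposition algorithms

Consider the problem
$$\min f(x),\qquad x\in V=C_1\cap\dots\cap C_m\ne\emptyset,$$
where the $C_i$ are closed convex semialgebraic sets. Half-spaces, balls, boxes and semidefinite cones are examples. Let $\Pi_i$ be the projection onto $C_i$, and let the weights $w_i>0$ sum to one. The stochastic version of the simultaneous projection algorithm of [1] is

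$$x^{k+1}=\sum_{i=1}^mw_i\,\Pi_i\big(x^k-\lambda_k(\nabla f(x^k)+\xi^k)\big). \tag{26}$$

Its projections can be computed in parallel.

**Corollary 1.** *Under the assumptions of Theorem 2 on $f$, $\lambda_k$ and $\xi^k$, the conclusion of that theorem holds for (26).*

**Proof.** The function $p(y)=\frac12\sum_iw_i\operatorname{dist}(y,C_i)^2$ is convex and has a 1-Lipschitz gradient. By Moreau's characterization of proximal operators [19], the operator $\sum_iw_i\Pi_i=I-\nabla p$ has the form (18), with the closed convex function
$$h(x)=\sup_y\Big\{p(y)-\tfrac12\|x-y\|^2\Big\}.$$
This function is semialgebraic, and $h\ge p\ge0$. For $x\in V$ we have $p(y)\le\frac12\|x-y\|^2$, so $h(x)=0$. Hence $\{h=0\}=V$. ■

No regularity of the intersection is used. Including $E$ among the sets covers under-relaxed projections. The steps $\lambda_k=\lambda_1/\sqrt k$ are admissible as soon as the Hessian of $f$ is locally Hölder.

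## 4 Sharpness of the step-size condition

**Theorem 3.** *Let $2\le r<n-1$. There is $f\in C^r$ on $E$ with the following property. Let $\lambda_k=\lambda_1k^{-\gamma}$ with $\lambda_1>0$ and $0<\gamma<r/(3r-2)$, and let $\varepsilon>0$. Then there are a starting point and martingale differences with $\|\xi^k\|\le1$ such that, with probability at least $1-\varepsilon$, the sequence (1) with $F=I$ is bounded, $f(x^k)$ has no limit, and some limit point of $\{x^k\}$ is not stationary.*

The noise will depend on the time and on the past trajectory. For integer $r$, applying the theorem with a slightly larger exponent gives an $r$ times continuously differentiable example.

In the construction, the process climbs along an arc of critical points, descends along an ordinary slope, and repeats this at smaller and smaller scales.

### 4.1 The objective function

Write $x=(y,u)$, where $y\in\mathbb R^m$, $m=n-1>r$, and $u\in\mathbb R$. Let $e_i$ be the coordinate vectors of $\mathbb R^m$. Since $m>r$, Assouad's construction [20] gives an arc $\omega$ in $\mathbb R^m$ with
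$$c|s-t|^{1/r}\le\|\omega(s)-\omega(t)\|\le C|s-t|^{1/r}.$$
Relabel the coordinates so that $y_1$ is not constant on it. Pass to a subarc $\omega:[0,b]\to\mathbb R^m$ on which $y_1$ is smallest at $A=\omega(0)$ and largest at $B=\omega(b)$, with $A_1<B_1$.

Let $S$ consist of this arc and the rays $A-\mathbb R_+e_1$ and $B+\mathbb R_+e_1$. Define $g_0(\omega(s))=s$, and let $g_0$ equal $0$ on the first ray and $b$ on the second. Then $|g_0(y)-g_0(y')|\le C\|y-y'\|^r$ on $S$. By Whitney's extension theorem [21, Ch. VI], $g_0$ extends to a $C^r$ function whose derivatives of orders $1,\dots,d$ vanish on $S$.

Let $G$ be smooth and nondecreasing, equal to $0$ on $(-\infty,A_1]$ and to $b$ on $[B_1,\infty)$. Let $\vartheta$ be smooth, compactly supported and equal to 1 near the arc. Put
$$g(y)=\vartheta(y)g_0(y)+(1-\vartheta(y))G(y_1).$$
Near $S$ we have $\|\nabla g(y)\|\le C\operatorname{dist}(y,S)^{r-1}$. Outside $\operatorname{supp}\vartheta$ we have $g(y)=G(y_1)$.

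Place the origin on the first ray so that $\operatorname{supp}\vartheta\subset\{y_1>0\}$. Form a closed loop as follows:

1. Follow $S$ from the origin until $y_1$ exceeds its maximum on $\operatorname{supp}\vartheta$.
2. Move along $e_2$ until $y_2$ exceeds its maximum on $\operatorname{supp}\vartheta$.
3. Move along $-e_1$ to the hyperplane $y_1=0$. We call this leg the *descent*.
4. Return to the origin within that hyperplane.

For small $w$, approximate the loop within distance $Cw$ by a path in the lattice $w\mathbb Z^m$ from 0 to 0. Sampling $\omega$ at parameter spacing $w^r$ shows that $Cw^{-r}$ edges suffice. Let the path be straight along the descent. Let its last $m$ edges lead from $(-w,\dots,-w)$ to 0.

There is $L$, independent of $w$, such that within distance $mw$ of an edge with direction $e$,

$$\langle\nabla g,e\rangle\le Lw^{r-1},\qquad|\langle\nabla g,e_i\rangle|\le Lw^{r-1}\quad\text{for }e_i\perp e. \tag{27}$$

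On the descent this follows from $G'\ge0$. Elsewhere it follows from the bound on $\nabla g$, or from $g$ being locally constant.

Let $\psi(t)$ be a positive multiple of $\sin^2\pi t$ with $\psi'\ge L+1$ on $[1/8,1/4]$. Let $\vartheta_1$ be smooth, supported in $(1/2,2)$ and equal to 1 near 1. With $w_j=4^{-j}$, define

$$f(y,u)=g(y)+\sum_{j\ge1}w_j^r\,\vartheta_1(u/w_j)\sum_{i=1}^m\psi(y_i/w_j). \tag{28}$$

The terms of the series have disjoint supports, and their derivatives of order $i$ are $O(w_j^{r-i})$. Hence $f\in C^r$. Moreover, $\nabla f=0$ on the line $y=0$, and $\partial f/\partial u=0$ on each hyperplane $u=w_j$.

### 4.2 The disturbances

**Proof of Theorem 3.** Put $K_j=\lceil w_j^{-r/\gamma}\rceil$. Stage $j$ uses the iterations $K_j\le k<2K_j$. For large $j$ these ranges are disjoint. Writing $w=w_j$, throughout the stage we have
$$cw^r\le\lambda_k\le Cw^r .$$

The stage begins at $(0,w_{j-1})$ and, if successful, ends at $(0,w_j)$. It fails if it is not completed within its range of iterations. The noise is zero between stages and after a failure. All nonzero noise is symmetric, is directed along one coordinate axis, and has norm at most one.

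*Changing the layer.* First let $u$ perform a symmetric walk in $[w,1]$. The step is the smaller of $\lambda_k$ and the distance to the nearer endpoint. There is no drift, since $y=0$. Reaching $u=1$ is declared a failure. By the martingale property, this has probability at most $w_{j-1}$.

A full step increases the conditional mean of $u^2$ by $\lambda_k^2$. A shortened step ends the walk with probability at least $1/2$. The expected number of steps is thus at most $Cw^{-2r}$. Once $u=w$, this coordinate stays fixed for the rest of the stage.

*Traversing one edge.* Suppose that $y$ is within $w/4$, in each coordinate, of the initial vertex $p$ of an edge with direction $e$. We apply noise only along $e$.

The other coordinates remain within $w/4$ of those of $p$. Indeed, their increments are $o(w)$, and by (27) their drift points inward at distances between $w/8$ and $w/4$.

Put $s=\langle y-p,e\rangle/w$ and $\delta=\lambda_k/w$, so that $\delta$ is of order $w^{r-1}$. Let $\hat s$ be the value of $s$ after the gradient step, before the noise is added. By (27) and (28),
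$$-C\delta^2\le\hat s-s\le C\delta,\qquad\text{and}\qquad\hat s-s\ge c\delta^2\ \text{ if }-\tfrac14\le s<-\tfrac18 .$$

If $s<-1/8$ or $\hat s\ge1$, use no noise. Otherwise let the new value be
$$\hat s\pm\min\{\delta,1-\hat s\},$$
with equal probabilities. The edge is completed when $s\ge1$. Until then $s\ge-1/4$, and at completion $s\le1+C\delta$. So the next edge can be started.

Choose a large constant $M$, independent of $w$, and consider $e^{Ms}$. There are three kinds of steps.

- A step with noise $\pm\delta$ multiplies its conditional mean by at least $e^{-CM\delta^2}\cosh(M\delta)\ge1+\delta^2$.
- A step with $s<-1/8$ multiplies it by at least $1+c\delta^2$.
- Any other step lowers its conditional mean by at most $C\delta^2$, and completes the edge with probability at least $1/2$. The expected number of such steps is at most 2.

The quantity $e^{Ms}$ stays between two positive constants. Hence the expected number of steps spent on the edge is at most $Cw^{2-2r}$.

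Near the origin $g=0$, and $|\psi'(s)|\le C|1-s|$. On the last $m$ edges the gradient step therefore cannot carry $s$ past 1, and each of these edges ends with $s=1$ exactly. The corresponding coordinate of $y$ is then zero and stays zero. So the completed path ends exactly at $(0,w)$.

*Counting the steps.* The expected number of iterations used in stage $j$ is at most
$$Cw^{-2r}+Cw^{-r}w^{2-2r}\le Cw^{2-3r}.$$
By Markov's inequality, the probability that the stage fails, given that the earlier ones succeeded, is at most
$$w_{j-1}+Cw_j^{\,r/\gamma-(3r-2)}.$$
The last exponent is positive precisely when $\gamma<r/(3r-2)$, so these bounds are summable. Start at $x^1=(0,w_{j_0-1})$ and use only the stages $j\ge j_0$. For large $j_0$, all of them succeed with probability at least $1-\varepsilon$.

On this event the sequence is bounded, and $(y,0)$ is a limit point for every $y$ on the loop. At such points $f(y,0)=g(y)$ and $\nabla f(y,0)=(\nabla g(y),0)$. The function $g$ takes both values $0$ and $b$ on the loop, and its gradient is nonzero somewhere on the descent. ■

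## Conclusions

For $C^r$ objectives and bounded martingale noise, condition **B4** can be dropped for bounded trajectories with steps $k^{-\gamma}$, $r/(3r-2)<\gamma<1$. This includes decomposition by simultaneous projections onto convex semialgebraic constraints. For $2\le r<n-1$ the threshold cannot be lowered. The classical exponent $1/2$ is thus the case $r=2$ of a general relation between smoothness and step size.

Three questions are not settled here: the critical value $\gamma=r/(3r-2)$, sharpness for $n-1\le r<n$, and sequential projections, whose composition is in general not a proximal operator.

## References

[1] Nurminski E.A. Fejer processes with diminishing disturbances and decomposition of constrained nondifferentiable optimization problems. Optimization Online, 2009.

[2] Benaïm M. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, 1999, 1–68.

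[3] Davis D., Drusvyatskiy D., Kakade S., Lee J.D. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020, v. 20, 119–154.

[4] Whitney H. A function not constant on a connected set of critical points. Duke Math. J., 1935, v. 1, 514–517.

[5] Bertsekas D.P., Tsitsiklis J.N. Gradient convergence in gradient methods with errors. SIAM J. Optim., 2000, v. 10, 627–642.

[6] Bates S.M. Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc., 1993, v. 117, 279–283.

[7] Mertikopoulos P., Hallak N., Kavis A., Cevher V. On the almost sure convergence of stochastic gradient descent in non-convex problems. NeurIPS, 2020.

[8] Yomdin Y. The geometry of critical and near-critical values of differentiable mappings. Math. Ann., 1983, v. 264, 495–515.

[9] Tadić V.B., Doucet A. Asymptotic bias of stochastic gradient search. Ann. Appl. Probab., 2017, v. 27, 3255–3304.

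[10] Fang C., Lin Z., Zhang T. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.

[11] D'Acunto D., Kurdyka K. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. Bull. London Math. Soc., 2006, v. 38, 951–965.

[12] Mostowski T. Lipschitz equisingularity. Dissertationes Math., 1985, v. 243.

[13] Ríos-Zertuche R. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. Math. Oper. Res., 2022, v. 47, 3184–3206.

[14] Büttiker M. Transport as a consequence of state-dependent diffusion. Z. Phys. B, 1987, v. 68, 161–167.

[15] van den Dries L. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[16] Lion J.-M., Speissegger P. A geometric proof of the definability of Hausdorff limits. Selecta Math., 2004, v. 10, 377–390. See also van den Dries L., Limit sets in o-minimal structures, Proc. RAAG Summer School Lisbon 2003, Cuvillier, 2005.

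[17] Fefferman C., Shvartsman P. Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal., 2018, v. 28, 1641–1705.

[18] Young L.C. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math., 1936, v. 67, 251–282.

[19] Moreau J.-J. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France, 1965, v. 93, 273–299.

[20] Assouad P. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France, 1983, v. 111, 429–448.

[21] Stein E.M. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, 1970.
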